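# The Exact Noise Tolerance of Unbiased Preference Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

The Unbiased Reward Model (URM) and Unbiased Direct Preference Optimization (UDPO) losses recover the true preferences when the assumed flip rate $\hat\eta$ is at least the true rate $\eta$. We determine what happens beyond this point, and how much a different loss can gain. We study population minimizers over tabular rewards, with a deterministic ground-truth ranking and an arbitrary comparison distribution. For $\hat\eta<\eta<1/2$, the worst-case fraction of misranked comparisons is exactly
$$\min\left\{1,\ \frac{\mathrm{KL}(\eta\,\|\,\hat\eta)}{\mathrm{KL}(\eta\,\|\,1/2)}\right\}.$$
Thus, although the losses are classification-calibrated, their unique minimizer can reverse almost every comparison at a uniform flip rate below $1/2$. The formula follows from a characterization for smooth, decreasing, proper margin losses with bounded derivatives: up to arbitrarily small error, one linear inequality decides which patterns of mistakes can occur. Among such losses that are unbiased for Bradley–Terry rewards at rate $\hat\eta$, a worst-case asymptotic variance inflation of $(\kappa+1)^2/(4\kappa)$ allows the ratio above to be divided by nearly $\kappa$, and by no more. Our extremal examples are large, and their wrong margins are small.

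## 1 Introduction

Language models are commonly aligned by fitting an explicit or implicit reward to pairwise preferences (Rafailov et al., 2023). Many preference labels are wrong, which has motivated losses that correct for random flips (Chowdhury et al., 2024). Wang et al. (2026) propose the URM and UDPO losses, which share the margin form
$$\ell_a(u)=-\log\frac{e^u+a}{e^u+1},\qquad a=\frac{\hat\eta}{1-\hat\eta}\in[0,1).$$
They prove *parameter downward compatibility*: the true preferences are recovered at every flip rate $\eta\le\hat\eta$. They also prove classification calibration and an excess risk bound, which cover every $\eta<1/2$.

The last two results suggest that underestimating the noise is harmless for ranking. However, calibration treats each pair separately, whereas the margins of a reward model sum to zero around every cycle. This constraint costs nothing when $\eta\le\hat\eta$, since every pair prefers an infinite margin. When $\eta>\hat\eta$, pairs prefer finite margins and compete with one another.

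In this work, we compute the exact cost of that competition. An elementary upper bound comes from comparing the minimizer with a rescaled copy of the true ranking. Our main result is a construction showing that this comparison is the only constraint on the pattern of mistakes. The construction covers a broad class of losses, so we can also optimize over the loss.

We make three contributions.

- For the regular losses of Section 3, we characterize the attainable joint distributions of flip rates and ranking mistakes (Theorem 4.2).
- We obtain the exact worst-case error of each such loss (Theorem 4.3). For URM and UDPO it is a capped ratio of KL divergences (Corollary 4.4). We also give a sharp excess risk bound for reward differences under bounded regular losses (Corollary 4.6).
- Among regular unbiased losses, we determine the exact trade-off between this error and asymptotic variance (Theorem 4.5).

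## 2 Related Work

**Learning with Noisy Labels.** The loss $\ell_a$ is a forward correction in the sense of Patrini et al. (2017), and rDPO (Chowdhury et al., 2024) is a backward correction (Natarajan et al., 2013). Long and Servedio (2010) show that random flips can reduce convex potential minimization over a linear class to chance accuracy. Our examples also cover bounded nonconvex losses, and their accuracy tends to zero. Nishimori et al. (2025) study symmetric preference losses, which lie outside our class.

**Consistency of Pairwise Losses.** The closest earlier results show that classification calibration (Bartlett et al., 2006) does not imply ranking consistency. Duchi et al. (2010) prove inconsistency of common convex pairwise losses under a low-noise condition. Gao and Zhou (2015) give a related separation for AUC. Further ranking failures of the Bradley–Terry (BT) fit and related losses appear in Rajkumar and Agarwal (2014), Ge et al. (2024) and Sieber et al. (2026). Pukdee et al. (2026) describe the misspecified BT fit as a KL projection. These works establish that failures occur or describe the fitted model. We determine the largest possible failure at every noise rate.

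**Techniques.** Our multiscale comparison graph is inspired by the gap examples for maximum acyclic subgraph of Charikar et al. (2007) and Guruswami et al. (2011). Their acyclic graphs look almost symmetric to cuts and coarse orderings. We need a stronger conclusion, namely that one prescribed, wrongly ordered reward is the exact global minimizer. We also use the weight representation of proper losses (Reid and Williamson, 2010) and the classical Kantorovich bound on the cost of incorrect weights (Tukey, 1948).

## 3 Preliminary

**Noisy Preference Model.** An *instance* consists of a finite set $V$ of responses to one prompt, a strict total order $\succ$ on $V$, a distribution $\mu$ on pairs $e=(y_w,y_l)$ with $y_w\succ y_l$, and flip rates $\eta_e\in[0,1/2)$. The learner sees a pair drawn from $\mu$, with its label reversed with probability $\eta_e$. The noise is *uniform* if all $\eta_e$ are equal. As in Wang et al. (2026), the clean preferences are deterministic.

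**Risk and Error.** A reward $r\in\mathbb R^V$ has margins $\Delta_e=r(y_w)-r(y_l)$. For a loss $\ell$, define
$$C_\eta(u)=(1-\eta)\ell(u)+\eta\ell(-u),\qquad L(r)=\mathbb E_\mu\,C_{\eta_e}(\Delta_e),\qquad L^*=\inf_{r\in\mathbb R^V}L(r).$$
The ranking error is $\operatorname{err}(r)=\Pr_\mu(\Delta_e\le0)$. Uniqueness of a minimizer always means uniqueness up to an additive constant. If $\pi_{\rm ref}$ has full support, the implicit reward $\beta\log(\pi/\pi_{\rm ref})$ ranges over all of $\mathbb R^V$ up to constants. Our results therefore apply to both URM and UDPO.

**Regular Losses.** Write
$$s(u)=-\ell'(u)-\ell'(-u),\qquad t(u)=-\ell'(u)/s(u).$$
We call $\ell$ *regular* if it is smooth, its first three derivatives are bounded, $\ell'<0$, $\ell(+\infty)=0$, and $t'<0$. The last condition is a form of strict properness, because
$$C_\eta'(u)=s(u)\,(\eta-t(u)).\tag{1}$$
Note that $t(0)=1/2$, and put $\hat\eta=t(+\infty)$. Equation (1) has the following consequences for $\eta<1/2$.

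- $C_\eta$ is strictly decreasing on $(-\infty,0]$.
- If $\eta\le\hat\eta$, it is strictly decreasing on $\mathbb R$.
- If $\eta>\hat\eta$, it decreases until $u_\eta=t^{-1}(\eta)>0$ and then increases, with $C_\eta''(u_\eta)>0$.

Taking $\eta=1/2$ in (1) also gives
$$\ell(u)+\ell(-u)\ge2\ell(0),\qquad \ell(-\infty)>2\ell(0).\tag{2}$$
We have $C_\eta(+\infty)=\eta\,\ell(-\infty)$, with the convention $0\cdot\infty=0$.

**The Unbiased Loss.** Let $\sigma$ be the sigmoid function and put $t_a(u)=\hat\eta+(1-2\hat\eta)\sigma(-u)$ with $\hat\eta=a/(1+a)$. Then
$$\ell_a(u)=-\log(1-t_a(u))-\log(1+a),\qquad t_a(-u)=1-t_a(u).\tag{3}$$
Hence $\ell_a$ is regular, with $t=t_a$ and $s=s_a:=-t_a'/(t_a(1-t_a))$. The case $a=0$ is the standard RM and DPO loss.

## 4 Limits of Unbiased Alignment

Throughout this section, $\ell$ is regular. All theorems and corollaries are proved in Appendix A.

### 4.1 Attainable Patterns of Mistakes

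Mark a comparison with $\tau_e=+$ if $\Delta_e>0$, and with $\tau_e=-$ otherwise.

**Definition 4.1.** The *profile* of $r$ is the distribution of $(\eta_e,\tau_e)$ under $\mu$. An instance *forces* a profile $\Pi$ if, for some $\xi>0$, every $r$ with $L(r)\le L^*+\xi$ has profile $\Pi$ and no zero margin on the support of $\mu$.

Assign to each type $(\eta,\tau)$ a *budget*:
$$b(\eta,+)=C_\eta(+\infty)-\inf_uC_\eta(u),\qquad b(\eta,-)=C_\eta(+\infty)-\ell(0).$$
This is the most that a comparison of that type can save relative to an infinite correct margin. Budgets may equal $+\infty$.

**Theorem 4.2.**

(i) On every instance, the profile $\Pi$ of every reward $r$ satisfies $\mathbb E_\Pi\,b\ge-(L(r)-L^*)$.

(ii) Let $\Pi$ be a finitely supported distribution on $[0,1/2)\times\{+,-\}$ with $\mathbb E_\Pi\,b\ge0$, and let $\epsilon>0$. Some instance, using only flip rates that occur in $\Pi$, forces a profile within total variation distance $\epsilon$ of $\Pi$.

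Part (i) is elementary. Part (ii) says that the savings on some comparisons can be spent, with arbitrarily little waste, on misranking any others.

The construction compares the responses at positions $x<y$ with probability proportional to $1/(y-x)$. A reward can exploit the direction of these comparisons through finite margins on only a vanishing fraction of the $\log N$ length scales, where $N$ is the number of positions. The budget inequality makes infinite margins unprofitable. A wrongly ordered reward is then almost optimal, and auxiliary comparisons of small total weight make it exactly optimal.

### 4.2 Exact Noise Tolerance

Define the worst-case error
$$\mathcal E_\ell(\eta)=\sup\ \lim_{\xi\downarrow0}\ \sup\{\operatorname{err}(r):L(r)\le L^*+\xi\},$$
where the outer supremum is over instances with all $\eta_e\le\eta$. This definition also covers instances whose infimum is not attained. Let
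$$G_+(\eta)=\int_0^\infty s(u)\,(\eta-t(u))_+\,du,\qquad G_-(\eta)=\int_0^\infty s(u)\,(t(u)-\eta)_+\,du.$$

**Theorem 4.3.** For $0\le\eta<1/2$,
$$\mathcal E_\ell(\eta)=\min\{1,\ G_+(\eta)/G_-(\eta)\}.$$
For $\eta>\hat\eta$, this value is approached by instances with uniform noise $\eta$ and a unique minimizer. In particular, $\mathcal E_\ell(\eta)=0$ exactly when $\eta\le\hat\eta$. For $\eta>0$, we have $\mathcal E_\ell(\eta)=1$ exactly when
$$\eta\ge\theta:=\ell(0)/\ell(-\infty),$$
and this breakdown rate satisfies $\theta<1/2$.

Thus no regular loss extends downward compatibility past its own $\hat\eta$, and every regular loss breaks down completely before $1/2$. Instance-dependent noise bounded by $\eta$ is no worse than uniform noise at rate $\eta$.

**Corollary 4.4.** For the URM and UDPO loss and $\hat\eta<\eta<1/2$,
$$\mathcal E_{\ell_a}(\eta)=\min\left\{1,\frac{\mathrm{KL}(\eta\|\hat\eta)}{\mathrm{KL}(\eta\|1/2)}\right\},\qquad \theta=\frac{\log(2/(1+a))}{\log(1/a)}.$$
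Here $\mathrm{KL}$ is the divergence between Bernoulli distributions. For $a=0$, we have $\theta=0$ and the error is $1$ at every positive flip rate.

For $a>0$, the error grows quadratically in $\eta-\hat\eta$ near $\hat\eta$. Multiplying a loss by a constant changes nothing, so the corollary also covers the normalized variants $\alpha$-URM and $\alpha$-UDPO.

### 4.3 The Best Unbiased Loss

We next ask whether another loss can do better while still recovering reward magnitudes. Call a regular loss *unbiased at $\hat\eta$* if $t=t_a$. By (1), this means that under BT preferences flipped at rate $\hat\eta$, the conditional risk of each pair is minimized at its true margin. Such a loss has
$$s=\rho\,s_a$$
for a positive even function $\rho$. Put $\kappa(\ell)=\sup\rho/\inf\rho$.

Changing $\rho$ costs statistical efficiency when the BT model is correct. Fix BT rewards, flip rate $\hat\eta$, and a comparison distribution with finite connected support. On the subspace $\mathbf 1^\perp$, let $\mathsf H$ be the Hessian of the population risk at the true reward, and let $\mathsf G$ be the covariance of the single-sample gradient there. The sandwich matrix $\Sigma_\ell=\mathsf H^{-1}\mathsf G\mathsf H^{-1}$ is the usual asymptotic covariance of the empirical minimizer (van der Vaart, 1998, Chapter 5). By (3), $\ell_a$ is the maximum likelihood loss. Define the *variance inflation*
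$$\mathcal V(\ell)=\sup\frac{c^\top\Sigma_\ell\,c}{c^\top\Sigma_{\ell_a}c},$$
where the supremum is over all such models and all nonzero $c\perp\mathbf 1$.

**Theorem 4.5.** Every regular loss that is unbiased at $\hat\eta$ satisfies $\mathcal V(\ell)=(\kappa(\ell)+1)^2/(4\kappa(\ell))$, read as $\infty$ if $\kappa(\ell)=\infty$. For $1\le\nu<\infty$ and $\hat\eta<\eta<1/2$, the infimum over these losses satisfies
$$\inf_{\mathcal V(\ell)\le\nu}\mathcal E_\ell(\eta)=\min\left\{1,\ \frac1{(\sqrt\nu+\sqrt{\nu-1})^2}\cdot\frac{\mathrm{KL}(\eta\|\hat\eta)}{\mathrm{KL}(\eta\|1/2)}\right\}.$$

At $\nu=1$, only multiples of $\ell_a$ are allowed, so any improvement on URM costs variance. For $\hat\eta>0$ the first gains are cheap: an inflation of $9/8$ allows the KL ratio to be nearly halved. The infimum is approached by multiplying the gradient of $\ell_a$ by a constant on $|u|\le u_\eta$ and smoothing the transition. For $\hat\eta=0$, no finite inflation prevents breakdown.

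### 4.4 Further Theoretical Analysis

**Excess Risk Bound.** Corollary 4.10 of Wang et al. (2026) compares the surrogate risk with its infimum over arbitrary functions of a pair. That bound is valid, but reward differences need not approach this infimum. The following bound uses $L^*$ instead. Let $R(r)$ be the 0–1 risk on noisy labels, with a tie treated as a misranked pair. The Bayes risk is $R^*=\mathbb E_\mu\eta_e$.

**Corollary 4.6.** If $\ell$ is regular and bounded, then on every instance
$$R(r)\le\frac{1-\theta}{\theta}\,R^*+\frac{L(r)-L^*}{\ell(0)}.$$
The factor $(1-\theta)/\theta$ cannot be reduced. The supremum of $R(r)-R^*$ over all instances and their minimizers is exactly $1-2\theta$.

**Forward and Backward Correction.** The rDPO loss is $[(1-\hat\eta)\ell_0(u)-\hat\eta\ell_0(-u)]/(1-2\hat\eta)$. At uniform rate $\eta>\hat\eta$, its risk equals the risk of $\ell_0$ at rate $(\eta-\hat\eta)/(1-2\hat\eta)$. By Theorem 4.3 and Corollary 4.4, any underestimate therefore gives rDPO worst-case error $1$. For $\hat\eta>0$, a small underestimate gives UDPO only a quadratically small error.

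**Finite Samples.** On a fixed instance there are finitely many outcomes, and $\ell$ is positive. The ratio of empirical to population risk therefore tends to $1$ uniformly in $r$, almost surely. Hence empirical near-minimizers, with optimization error tending to zero, eventually have the forced profile.

**Scope.** The results concern global minimization and worst-case comparison distributions. We do not optimize the number of responses. The wrong margins in our examples are strictly negative but small, which matters more for best-of-$n$ selection than for a strongly regularized policy. The lower-bound examples need not follow a BT model.

## 5 Numerical Illustration

Table 1 evaluates Corollary 4.4 at $a=0$ and at the three values searched by Wang et al. (2026). The entries come from the formulas, and no models were trained.

**Table 1.** Worst-case ranking error of URM and UDPO.

| $a$ | $\hat\eta$ | $\theta$ | $\eta=0.30$ | $\eta=0.35$ | $\eta=0.40$ | $\eta=0.45$ |
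|---|---|---|---|---|---|---|
| 0 | 0 | 0 | 1 | 1 | 1 | 1 |
| 0.4 | 0.286 | 0.389 | 0.006 | 0.213 | 1 | 1 |
| 0.6 | 0.375 | 0.437 | 0 | 0 | 0.066 | 1 |
| 0.8 | 0.444 | 0.472 | 0 | 0 | 0 | 0.012 |

For their recommended value $a=0.8$, Corollary 4.6 bounds the excess 0–1 risk of a minimizer by about $0.056$, whatever the flip rates.

## 6 Conclusion

For tabular rewards and a deterministic true ranking, one budget inequality describes the mistakes that a regular loss can make. It shows that parameter downward compatibility is sharp, and it gives the exact worst-case error when the noise is underestimated. Regular unbiased losses can reduce that error only at the variance cost in Theorem 4.5. The corresponding worst case for BT-generated preferences remains open.

## Impact Statement

This work is theoretical. Its worst-case examples may inform the choice of noise parameters and the auditing of comparison data.

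## A Proofs

### A.1 The Construction

We work with unnormalized positive weights $w_e$ and a target reward $r$. For a perturbation $h$ and a comparison $e=(y_w,y_l)$, write $\nabla_eh=h(y_w)-h(y_l)$. The change in risk on a set $E$ of comparisons is
$$\Phi_E(h)=\sum_{e\in E}w_e\big[C_{\eta_e}(\Delta_e+\nabla_eh)-C_{\eta_e}(\Delta_e)\big].$$

Let $q(v)=\min\{1,v^2\}$. We use three elementary facts.

- **(F1)** $q(v_1+\dots+v_n)\le n\sum_kq(v_k)$.
- **(F2)** If $\sum_k\alpha_kv_k=0$, then $|\sum_k\alpha_k\sin v_k|\le(\sum_k|\alpha_k|)\sum_kq(v_k)$.
- **(F3)** If $\Theta(0)=0$ and $|\Theta|,|\Theta'|,|\Theta''|\le M$, then
$$\Theta(v-v')\ge\Theta'(0)(\sin v-\sin v')-3M(q(v)+q(v')).$$

When all variables lie in $[-1,1]$, these follow from Cauchy–Schwarz, the bound $|v-\sin v|\le v^2/2$, and Taylor's theorem. Otherwise some $q$ on the right equals $1$, and boundedness suffices.

A function $\Psi$ on $\mathbb R^U$ has *defect at most $\epsilon$* if there are numbers $|g_z|\le m_z$ with $\sum_{z\in U}m_z\le\epsilon$ such that
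$$\Psi(h)\ge\sum_{z\in U}\big[g_z\sin h(z)-m_zq(h(z))\big]\quad\text{for all }h.\tag{4}$$
Defect bounds add under sums, scale under nonnegative multiples, and pass to larger functions. Lemma A.1 lets us cancel a small defect with comparisons of small weight. Lemma A.2 supplies a comparison distribution with small defect.

**Lemma A.1.** Fix $\eta_0\in(\hat\eta,1/2)$ and $T>0$. There is $B=B(\ell,\eta_0,T)$ with the following property. Let $x,y$ be responses with $|r(x)-r(y)|\le T$, and let $|g|\le1$. One can add new responses, their rewards, and a set $E$ of comparisons connecting them to $x$ and $y$, such that
$$\Phi_E(h)\ge g\sin(h(x)-h(y))+q(h(x)-h(y))+\sum_{e\in E}q(\nabla_eh)\quad\text{for all }h.$$
The new comparisons have flip rate $\eta_0$, positive margins, and total weight at most $B$. They are compatible with any order on the old responses.

*Proof.* Write $C=C_{\eta_0}$ and $u^*=u_{\eta_0}$.

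*Step 1: margins near $u^*$.* Choose $\lambda\in(0,1]$ and $c_1>0$ with $C''\ge c_1$ on $[u^*-2\lambda,u^*+2\lambda]$. Put $c=c_1\lambda^2/4$. If $|u-u^*|\le\lambda$ and $|C'(u)|\le c/2$, then
$$C(u+v)-C(u)\ge C'(u)\sin v+c\,q(v)\quad\text{for all }v.\tag{5}$$
For $|v|\le\lambda$, this follows from the lower bound $C'(u)v+c_1v^2/2$. For $|v|>\lambda$, monotonicity on each side of $u^*$ bounds the left side below by its value at $v=\pm\lambda$. That value is at least $2c-c/2$, which is at least the right side.

*Step 2: a short link.* Let $\delta>0$ be small, and suppose first that $|r(x)-r(y)|\le\delta$. Add two responses $z^+\succ z^-$, both better than $x$ and $y$, with
$$r(z^\pm)=\tfrac12(r(x)+r(y))+u^*\pm\delta.$$
Use the following five comparisons, with weights $w_e=f_e/C'(\Delta_e)$.

| $e$ | $(z^+,x)$ | $(z^+,y)$ | $(z^-,x)$ | $(z^-,y)$ | $(z^+,z^-)$ |
|---|---|---|---|---|---|
| $f_e$ | $2-g$ | $2+g$ | $-2$ | $-2$ | $-4$ |

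The first two margins lie in $[u^*+\delta/2,u^*+3\delta/2]$. The next two lie in $[u^*-3\delta/2,u^*-\delta/2]$, and the last is $2\delta<u^*$. So all weights are positive. Direct expansion gives
$$\sum_ef_e\nabla_eh=g\,(h(x)-h(y)).\tag{6}$$

The first four weights are at least $1/(2\delta\|C''\|_\infty)$, and (5) applies to these comparisons. The fifth weight is at most $8/|C'(0)|$ for small $\delta$. Since $C\ge0$ and its derivatives are bounded,
$$C(2\delta+v)-C(2\delta)\ge C'(2\delta)\sin v-c_2q(v),$$
with $c_2$ independent of $\delta$.

Let $\Gamma_0$ be the sum of $q(\nabla_eh)$ over the first four comparisons. By (F1), both $q(h(z^+)-h(z^-))$ and $q(h(x)-h(y))$ are at most $2\Gamma_0$. Summing the five bounds and applying (F2) to (6) gives
$$\Phi_{\rm link}(h)\ge g\sin(h(x)-h(y))+(c_3/\delta-c_4)\Gamma_0,$$
where $c_3,c_4>0$ depend only on $C$. Fix $\delta$ so small that $c_3/\delta-c_4\ge3$. Then
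$$\Phi_{\rm link}(h)\ge g\sin(h(x)-h(y))+\sum_{e\in\rm link}q(\nabla_eh).\tag{7}$$
With $\delta$ fixed, $|C'|$ is bounded away from zero on all possible margins of the link. Its total weight is therefore at most a constant $B_0$.

*Step 3: a chain.* Put $n=\lceil T/\delta\rceil$. Insert responses to form a sequence $x=x_0,\dots,x_n=y$ with equally spaced rewards. Join consecutive responses by links built with $g/\Lambda$ in place of $g$, and multiply all weights by $\Lambda\ge1$. Write $v_k=h(x_{k-1})-h(x_k)$ and $\Gamma=\sum_{e\in E}q(\nabla_eh)$. By (7),
$$\Phi_E(h)\ge g\sum_k\sin v_k+\Lambda\Gamma.$$
By (F1), $\sum_kq(v_k)\le2\Gamma$ and $q(h(x)-h(y))\le2n\Gamma$. By (F2),
$$\Big|\sum_k\sin v_k-\sin(h(x)-h(y))\Big|\le2(n+1)^2\Gamma.$$
The choices $\Lambda=2(n+1)^2+2n+1$ and $B=n\Lambda B_0$ prove the inequality. For the order, rank all responses $z^+$ first, all responses $z^-$ next, and the remaining responses last. ∎

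For $N\ge2$ and $x,y\in[N]=\{1,\dots,N\}$, define
$$W_{xy}=\frac{\mathbf 1[x<y]}{Z\,(y-x)},\qquad Z=N\Big(\sum_{k=1}^N\frac1k-1\Big),\qquad S=\frac{W+W^\top}2.$$
Both $W$ and $S$ are probability distributions on pairs. Let $U=[N]\times\{0,1\}$. For $h\in\mathbb R^U$, write $h_j(x)=h(x,j)$ and
$$W_{jj'}[\psi]=\sum_{x,y}W_{xy}\,\psi(h_j(x)-h_{j'}(y)).$$
Define $S_{jj'}[\psi]$ in the same way. We regard these as functions of $h$. A *kernel* is an even function $K\in C_c^\infty(\mathbb R)$ with $0\le K\le K(0)=1$ and nonnegative Fourier transform.

**Lemma A.2.**

(a) If $\psi$ is a constant plus a real function in $C_c^\infty(\mathbb R)$, then $W_{jj'}[\psi]-S_{jj'}[\psi]$ has defect $O_\psi(1/\log N)$.

(b) If $K$ is a kernel, then $S_{00}[K]+S_{11}[K]-2S_{10}[K]$ has defect $O_K(1/\log N)$.

*Proof.* Let $A=W-S$. Off the diagonal, $S_{xy}=1/(2Z|y-x|)$ and $A_{xy}=1/(2Z(y-x))$. Both are Toeplitz matrices with zero diagonal. For $0<\vartheta<2\pi$,
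$$\sum_{k\ge1}\frac{\cos k\vartheta}k=-\log\Big(2\sin\frac\vartheta2\Big)\ge-1,\qquad\Big|\sum_{k\ge1}\frac{\sin k\vartheta}k\Big|=\frac{|\pi-\vartheta|}2\le2.$$
Parseval's identity therefore gives $S\succeq-I/Z$ and $\|A\|\le2/Z$. The second bound is a form of Hilbert's inequality.

(a) Put $d=A\mathbf 1$ and $m_x=|d_x|+1/Z$. Since $\|d\|_1\le\sqrt N\|d\|_2\le2N/Z$, we have $\sum_xm_x\le3N/Z=O(1/\log N)$. Let
$$Q=\sum_xm_x\big[q(h_j(x))+q(h_{j'}(x))\big].$$
For real $\omega$ and $v$, both $|e^{i\omega v}-1|^2$ and $|e^{i\omega v}-1-i\omega\sin v|$ are at most $4(1+\omega^2)q(v)$. This follows from Taylor's theorem for $|v|\le1$, and from boundedness otherwise.

Set $\alpha_x=e^{i\omega h_j(x)}-1$ and $\beta_y=e^{-i\omega h_{j'}(y)}-1$. Since $A$ is antisymmetric,
$$\sum_{x,y}A_{xy}e^{i\omega(h_j(x)-h_{j'}(y))}=\sum_{x,y}A_{xy}\alpha_x\beta_y+\sum_xd_x(\alpha_x-\beta_x).$$
The first sum on the right has modulus at most $(\|\alpha\|_2^2+\|\beta\|_2^2)/Z$. Hence
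$$\Big|\sum_{x,y}A_{xy}e^{i\omega(h_j(x)-h_{j'}(y))}-i\omega\sum_xd_x\big(\sin h_j(x)+\sin h_{j'}(x)\big)\Big|\le4(1+\omega^2)Q.$$
Constants contribute nothing to $W_{jj'}-S_{jj'}$, so we may write $\psi(v)=\int\hat\psi(\omega)e^{i\omega v}d\omega$ with $\hat\psi$ rapidly decreasing. Integrating gives
$$W_{jj'}[\psi]-S_{jj'}[\psi]\ge\psi'(0)\sum_xd_x\big(\sin h_j(x)+\sin h_{j'}(x)\big)-4Q\int(1+\omega^2)|\hat\psi(\omega)|\,d\omega.$$
This is a bound of the form (4) with total mass $O_\psi(1/\log N)$.

(b) Let $f_\omega(x)=e^{i\omega h_0(x)}-e^{i\omega h_1(x)}$. By the symmetry of $S$ and the evenness of $K$, the expression equals $\int\hat K(\omega)\,f_\omega^*Sf_\omega\,d\omega$. Since $\hat K\ge0$, it is at least
$$-\frac1Z\int\hat K(\omega)\|f_\omega\|_2^2\,d\omega=-\frac2Z\sum_x\big[1-K(h_0(x)-h_1(x))\big].$$
We have $1-K\le c_Kq$ for some constant $c_K$, so (F1) gives defect $O_K(N/Z)$. ∎

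**Lemma A.3.** Let $\eta_0\in(\hat\eta,1/2)$, $\eta_1\in[0,1/2)$, $\tau\in\{+,-\}$ and $p\in[0,1]$. Suppose that finite numbers $b_0,b_1$ satisfy
$$0\le b_0\le b(\eta_0,\tau),\qquad b_1\le b(\eta_1,-),\qquad pb_1+(1-p)b_0\ge0.$$
Then there are instances with flip rates in $\{\eta_0,\eta_1\}$ and a unique minimizer that force profiles arbitrarily close to the profile with mass $p$ on $(\eta_1,-)$ and mass $1-p$ on $(\eta_0,\tau)$.

*Proof.* Fix $\epsilon>0$. Put $u_1=0$. Put $u_0=u_{\eta_0}$ if $\tau=+$, and $u_0=0$ if $\tau=-$.

*Step 1: the core.* Order $U=[N]\times\{0,1\}$ so that $(x,j)\succ(y,j')$ whenever $x<y$. Draw $(x,y)$ from $W$ and an independent uniform bit $j$. Then draw a comparison as follows.

- With probability $p$, use $((x,j),(y,j))$ with flip rate $\eta_1$. Call this class 1.
- With probability $1-p$, use flip rate $\eta_0$. The comparison is $((x,1),(y,0))$ if $\tau=+$, and $((x,j),(y,1-j))$ if $\tau=-$. Call this class 0.

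Let $w_e$ be the resulting probabilities. The target reward is
$$r(x,j)=ju_0+\gamma x/N,$$
where $\gamma\in(0,1)$ will be small. A comparison of class $k$ has margin in $[u_k-\gamma,u_k)$. For small $\gamma$, the core therefore has exactly the desired profile and no zero margin. We choose a kernel $K$, then $N$, then $\gamma$, so that $\Phi_{\rm core}$ has defect at most $6\epsilon$.

*Step 2: a pointwise lower bound.* Let $F_k(v)=C_{\eta_k}(u_k+v)-C_{\eta_k}(u_k)$. Since $C_\eta(-\infty)\ge C_\eta(+\infty)$, we have $\liminf_{|v|\to\infty}F_k(v)\ge b_k$. Choose $M\ge1$ such that $F_k(v)\ge b_k-\epsilon$ for $|v|\ge M$ and both $k$.

Let $K_1$ be the normalized self-convolution of an even, nonnegative, smooth bump function. Then $K(v)=K_1(v/\zeta)$ is a kernel, and $1-K(v)=O(v^2/\zeta^2)$. For large $\zeta$,
$$(1-K)(F_k-b_k)\ge-\epsilon q.$$
This holds on $|v|\ge M$ by the choice of $M$, and on $|v|\le M$ because $F_k$ is bounded there.

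Next, $KF_k\ge\phi_k$ for an odd function $\phi_k\in C_c^\infty$. If $u_k=0$, take $\phi_k$ to be $K$ times the odd part of $F_k$; the even part is nonnegative by (2). If $k=0$ and $\tau=+$, then $F_0\ge0$, and we take $\phi_0=0$. Adding the two inequalities gives
$$F_k\ge\psi_k-\epsilon q,\qquad\psi_k:=\phi_k+b_k(1-K).\tag{8}$$

*Step 3: averaging.* Let $\Psi(h)=\sum_ew_eF_{k(e)}(\nabla_eh)$, where $k(e)$ is the class of $e$. This is $\Phi_{\rm core}$ at $\gamma=0$. By (F1), and because the weighted degrees sum to $2$, the function $-\epsilon\sum_ew_eq(\nabla_eh)$ has defect at most $4\epsilon$. The other terms from (8) sum to
$$\frac p2\big(W_{00}[\psi_1]+W_{11}[\psi_1]\big)+(1-p)\times\begin{cases}W_{10}[\psi_0],&\tau=+,\\[2pt]\frac12\big(W_{10}[\psi_0]+W_{01}[\psi_0]\big),&\tau=-.\end{cases}$$
By Lemma A.2(a), replacing $W$ by $S$ costs defect $O(1/\log N)$. For odd $\phi$ we have $S_{jj'}[\phi]=-S_{j'j}[\phi]$, so all terms involving $\phi_k$ then vanish. Writing $D_{jj'}=S_{jj'}[1-K]=D_{j'j}\ge0$, what remains is
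$$\frac{pb_1+(1-p)b_0}2\,(D_{00}+D_{11})+\frac{(1-p)b_0}2\,(2D_{10}-D_{00}-D_{11}).$$
The first term is nonnegative by hypothesis. The second has defect $O(1/\log N)$ by Lemma A.2(b), since $b_0\ge0$. Choose $N$ so that $\Psi$ has defect at most $5\epsilon$.

*Step 4: breaking the ties.* We have $\Phi_{\rm core}(h)-\Psi(h)=\sum_ew_e\Theta_e(\nabla_eh)$, where
$$\Theta_e(v)=C_{\eta_e}(\Delta_e+v)-C_{\eta_e}(\Delta_e)-F_{k(e)}(v).$$
Here $\Theta_e(0)=0$ and $|\Delta_e-u_{k(e)}|\le\gamma$. Since the first three derivatives of $\ell$ are bounded, $\Theta_e$, $\Theta_e'$ and $\Theta_e''$ are uniformly $O(\gamma)$. By (F3), the difference has defect $O(\gamma)$. Choose $\gamma$ so that $\Phi_{\rm core}$ has defect at most $6\epsilon$.

*Step 5: cancelling the defect.* Take $g_z,m_z$ as in (4) for $\Phi_{\rm core}$. Increasing each $m_z$ slightly, we may assume that $m_z>0$ and $\sum_zm_z\le7\epsilon$. Add a response $o$ with $r(o)=0$. For each $z\in U$, apply Lemma A.1 to the pair $z,o$ with $g=-g_z/m_z$ and $T=u_0+1$. Multiply the weights of the resulting set $E_z$ by $m_z$.

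The risk is invariant under adding constants, so we may assume that $h(o)=0$. The added terms cancel the right side of (4), leaving
$$\Phi_{\rm all}(h)\ge\sum_{z\in U}m_z\sum_{e\in E_z}q(\nabla_eh).$$
The sets $E_z$ together connect all responses. So $r$ is the unique minimizer, and every minimizing sequence converges to it up to constants. No margin of $r$ is zero, so its profile is forced.

The added weight is at most $7B\epsilon$, and $B$ does not depend on $\epsilon$, $N$ or $\gamma$. After normalizing the weights, the profile is within $7B\epsilon$ of the desired one. ∎

### A.2 Proofs of the Main Statements

**Proof of Theorem 4.2.** (i) Multiplying a correctly ordered reward by a large constant shows that $L^*\le\mathbb E_\mu C_{\eta_e}(+\infty)$. A correctly ranked comparison costs at least $\inf C_{\eta_e}$. A misranked one costs at least $C_{\eta_e}(0)=\ell(0)$. Subtracting gives $\mathbb E_\Pi b\ge L^*-L(r)$.

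(ii) Replace any infinite budgets by positive finite numbers large enough to preserve $\mathbb E_\Pi b\ge0$. The distributions on the support of $\Pi$ with nonnegative mean budget form a polytope, so $\Pi$ is a mixture of its vertices.

Mixtures are realized by weighted disjoint unions of instances, with the orders concatenated. Indeed, the excess risk of a union is the weighted sum of the excess risks of its parts. It therefore suffices to treat a vertex, and there are three cases.

1. The vertex is a point mass at $(\eta,+)$. A single comparison forces it, since $\inf C_\eta<C_\eta(0)\le C_\eta(u)$ for $u\le0$.
2. The vertex is a point mass at $(\eta,-)$ with nonnegative budget. Then $C_\eta$ is not strictly decreasing, so $\eta>\hat\eta$. Apply Lemma A.3 with $p=0$ and $\eta_0=\eta_1=\eta$.
3. The vertex is supported on one type with negative budget and one with positive budget. The first has the form $(\eta_1,-)$, since $b(\cdot,+)\ge0$. The second, $(\eta_0,\tau)$, has $\eta_0>\hat\eta$, since budgets are nonpositive for $\eta\le\hat\eta$. Apply Lemma A.3. ∎

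**Proof of Theorem 4.3.** Integrating (1) gives
$$G_+(\eta)=C_\eta(+\infty)-\inf C_\eta,\qquad G_-(\eta)=\ell(0)-\inf C_\eta>0.$$
Thus $b(\eta,+)=G_+(\eta)$ and $b(\eta,-)=G_+(\eta)-G_-(\eta)$. From the integral formulas, $G_+$ is nondecreasing and $G_-$ is nonincreasing. If all $\eta_e\le\eta$, Theorem 4.2(i) therefore gives
$$\operatorname{err}(r)\le\frac{G_+(\eta)+L(r)-L^*}{G_-(\eta)}.$$
This proves the upper bound. It also settles the case $\eta\le\hat\eta$, where $G_+(\eta)=0$.

For $\eta>\hat\eta$ we have $G_+(\eta)>0$. Apply Lemma A.3 with $\eta_0=\eta_1=\eta$, $\tau=+$ and $p=\min\{1,G_+/G_-\}$. Take $b_0=G_+$ and $b_1=G_+-G_-$ if $G_+$ is finite, and $b_0=b_1=0$ otherwise. This proves the lower bound.

Finally, $G_+-G_-=\eta\,\ell(-\infty)-\ell(0)$, which identifies $\theta$. Inequality (2) gives $\theta<1/2$. ∎

**Proof of Corollary 4.4.** By (3), $C_\eta(u)$ equals $\mathrm{KL}(\eta\|t_a(u))$ plus a term independent of $u$. Evaluating at $u=+\infty$, $0$ and $u_\eta$ gives $G_+=\mathrm{KL}(\eta\|\hat\eta)$ and $G_-=\mathrm{KL}(\eta\|1/2)$. Also $\ell_a(0)=\log\frac2{1+a}$ and $\ell_a(-\infty)=\log\frac1a$. ∎

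**Proof of Theorem 4.5.** *Variance.* Consider a pair with true margin $u$, and write $t=t_a(u)$. The derivative of the sample loss is $-st$ with probability $1-t$, and $s(1-t)$ with probability $t$. It has mean zero and variance $s^2t(1-t)=\rho^2J$, where $J=(t_a')^2/(t_a(1-t_a))$. By (1), the expected second derivative is $-st_a'=\rho J$.

Let $\chi_e$ be the signed incidence vector of the pair $e$, and put
$$M_k=\sum_e\mu_e\,\rho(\Delta_e)^kJ(\Delta_e)\,\chi_e\chi_e^\top.$$
On $\mathbf 1^\perp$ we then have $\Sigma_\ell=M_1^{-1}M_2M_1^{-1}$ and $\Sigma_{\ell_a}=M_0^{-1}$.

If $\kappa=\kappa(\ell)$ is finite, rescale $\ell$ so that $1\le\rho\le\kappa$. The inequality $(\rho-1)(\kappa-\rho)\ge0$ gives $M_2\preceq(\kappa+1)M_1-\kappa M_0$. With $X=M_0^{1/2}M_1^{-1}M_0^{1/2}$,
$$M_0^{1/2}\Sigma_\ell M_0^{1/2}\preceq(\kappa+1)X-\kappa X^2\preceq\frac{(\kappa+1)^2}{4\kappa}I.$$

For the reverse inequality, fix margins $v_1,v_2$ and write $\rho_n=\rho(v_n)$. Take four responses $x,y,z_1,z_2$ with true rewards $0,0,-v_1,-v_2$. Compare $z_n$ with each of $x$ and $y$, with weight proportional to $1/(\rho_nJ(v_n))$. The contrast $c=\mathbf e_x-\mathbf e_y$ is an eigenvector of each $M_k$. Its eigenvalue is $\rho_1^{k-1}+\rho_2^{k-1}$ times a factor independent of $k$. The variance ratio is therefore
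$$\tfrac14(\rho_1+\rho_2)(\rho_1^{-1}+\rho_2^{-1}).$$
Letting $\rho_1/\rho_2\to\kappa$ proves the formula for $\mathcal V$, including the case $\kappa=\infty$.

*Error.* By this formula, $\mathcal V(\ell)\le\nu$ is equivalent to $\kappa(\ell)\le\kappa_\nu:=(\sqrt\nu+\sqrt{\nu-1})^2$. Rescale such a loss so that $1\le\rho\le\kappa_\nu$. The integral formulas and the proof of Corollary 4.4 give
$$G_+(\eta)\ge\mathrm{KL}(\eta\|\hat\eta),\qquad G_-(\eta)\le\kappa_\nu\,\mathrm{KL}(\eta\|1/2).$$
Theorem 4.3 yields the lower bound. If $\hat\eta=0$, this bound equals $1$ and is attained by $\ell_0$.

If $\hat\eta>0$, choose a smooth even function $\rho$ with values in $[1,\kappa_\nu]$. Let it equal $\kappa_\nu$ on $|u|\le u_\eta$ and $1$ on $|u|\ge u_\eta+\delta$. The loss
$$\ell(u)=\int_u^\infty\rho(v)\,|\ell_a'(v)|\,dv$$
is regular and unbiased at $\hat\eta$, and it has $\mathcal V(\ell)=\nu$. It satisfies $G_-(\eta)=\kappa_\nu\mathrm{KL}(\eta\|1/2)$, and $G_+(\eta)\to\mathrm{KL}(\eta\|\hat\eta)$ as $\delta\to0$. ∎

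**Proof of Corollary 4.6.** Let $R(\eta,+)=\eta$ and $R(\eta,-)=1-\eta$ be the conditional 0–1 risks. By (2) and $\ell\ge0$,
$$C_\eta(u)\ge\eta(\ell(u)+\ell(-u))\ge2\eta\,\ell(0).$$
Hence, for both signs $\tau$,
$$b(\eta,\tau)\le(\ell(-\infty)-\ell(0))\,\eta-\ell(0)\,R(\eta,\tau),$$
with equality when $\tau=-$. Taking expectations and using Theorem 4.2(i) proves the stated bound.

We also have $R(r)\le1-R^*$. So every minimizer satisfies
$$R(r)-R^*\le\min\{(1/\theta-2)R^*,\ 1-2R^*\}\le1-2\theta.$$
Since $\ell$ is bounded, $0<\theta<1/2$. At uniform noise rate $\theta$, Theorem 4.3 gives minimizers whose error tends to $1$. For these, $R^*=\theta$ and $R(r)\to1-\theta$, which proves both sharpness claims. ∎
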